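# A Sharp Width–Sample Trade-off for Gradient Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient feature framework of Shi, Wei and Liang derives guarantees for two-layer networks from the weights produced by the first gradient step. For a majority of $r$ parities in dimension $d$, it uses width and batch size $d^{\Theta(r)}$. We determine how far this can be improved, on an explicit family of its instances. With width $d^\mu$ and batch size $d^\nu$, the same algorithm succeeds when $\mu\nu\ge Cr$. When $\mu\nu\le cr$, every network of norm at most $d^{cr}$ on the first-step weights has nearly trivial hinge loss, for all initialization scales, biases, step sizes and weight decays. The optimal cost of first-step feature learning is therefore $d^{\Theta(\sqrt r)}$. A second feature-learning step reduces the cost to a fixed polynomial.

## 1 Introduction

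Many guarantees for neural networks beyond the kernel regime have two stages. One gradient step moves some neurons to useful directions, and an essentially convex procedure then combines them. Shi, Wei and Liang [1] turned this argument into a general framework. Their parity application asks the network to find $r$ different features, one for each of $r$ parities whose majority is the label. Their guarantee [1, Theorem 4.8] takes width and batch size $d^{\Theta(r)}$.

The problem itself is easy, since pairwise correlations of the inputs reveal all the parities. Statistical query lower bounds therefore cannot explain this cost. Lower bounds for fixed features do not apply either, because the first step adapts the features to the data. *Is the exponential dependence on $r$ inherent in learning from first-step features? If so, what is the right exponent?*

We answer both questions for a family of instances of their problem. Write the width as $d^\mu$ and the batch size as $d^\nu$.

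1. **Lower bound.** If $\mu\nu\le cr$, every network on the first-step weights with path norm at most $d^{cr}$ has hinge loss at least $1-2/\sqrt r$. The zero network has loss $1$.
2. **Matching upper bound.** If $\mu,\nu\ge C$ and $\mu\nu\ge Cr$, the algorithm of [1], with different hyper-parameters, reaches loss $d^{-\Omega(1)}$.

So the exponent $r$ can be improved to $\sqrt r$, and no further by an analysis based on first-step features. With polynomial batches, the original width $d^{\Theta(r)}$ is optimal. We also show that two feature-learning steps suffice at polynomial cost, so the barrier is specific to the first step.

## 2 Related Work

**Learning Parities with Networks.** Daniely and Malach [2] introduced the single-parity model with informative inputs, along with the two-stage analysis that [1] generalizes. Their lower bound concerns fixed features of bounded norm. For sparse parities on uniform inputs, Edelman et al. [3] trade width against samples, with a lower bound from statistical queries. The two exponents add in their trade-off. In ours they multiply, and the problem is easy for statistical queries. Shoshani and Shamir [4] show that Gaussian halfspaces have exponentially small correlation with a fixed parity, and our Lemma B.2 is an elementary statement of that type.

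**Limits of One Gradient Step.** For Gaussian inputs, Ba et al. [5] show that a step on a batch of linear size is approximately rank one. Damian et al. [6] learn several directions from a quadratic batch. Dandi et al. [7] prove polynomial batch-size thresholds for one step and show that later steps find more directions. Moniri and Hassani [8] describe the second step at linear width. In these results the first step is limited because it misses relevant directions. In our example it finds the relevant subspace from a polynomial batch, but mixes the features inside it. The resulting lower bound is as large as $\exp(d^{\Omega(1)})$.

**Techniques.** That a neuron sees only one line of frequencies is the idea behind the depth separation of Eldan and Shamir [9]. Here the lines are random and depend on the training data. We also use the classical contour-shift proof of local limit theorems [10], sampling from an integral representation [11], and a rescaling as in lazy training [12].

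## 3 Limits of Gradient Feature Learning

**Problem Setup.** Split $[d]$ into blocks $A_1,\dots,A_r$ of size $k$, with union $A$, and a set $A^\perp$ of noise coordinates.

- The noise vector $x_\perp$ is independent of $x_A$. Its entries are independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise.
- For each $j$ and each sign, $x_A=\pm\mathbf 1_{A_j}$ with probability $p_A$. We call these the *signal components* $(j,\pm)$.
- With the remaining probability, $x_A$ is uniform on $\{\pm1\}^A$. We write $\mathbb E_U$ for expectation under this *uniform component*.

The label is $y=\operatorname{sign}\sum_j\chi_j(x)$, where $\chi_j(x)=\prod_{l\in A_j}x_l$. The loss is $\mathcal L(f)=\mathbb E\max\{0,1-yf(x)\}$.

**Assumption 3.1.** Let $K=k^{1/100}$. The integers $r,k$ are odd and $r_0\le r\le K$, where $r_0$ is a large absolute constant. Moreover,
$$p_A=r^{-2},\qquad q=1/\lceil K^{10}\rceil,\qquad |A^\perp|=rk/q .$$

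Thus $K^{110}\le d\le K^{112}$. These distributions satisfy [1, Assumption 4.5] with $p_o=q/2$. That paper also applies an unknown orthogonal matrix to $x$. All our statements are invariant under it, so we omit it. Assumption 3.1 holds throughout.

The network is $f(x)=\sum_{i\le4m}a_i\sigma(\langle w_i,x\rangle-b_i)$, where $\sigma$ is the ReLU. As in [1], we draw $m$ independent pairs $a\sim\mathcal N(0,\sigma_a^2)$, $w\sim\mathcal N(0,\sigma_w^2I)$. Each pair gives four neurons
$$(a,w,\tilde b),\quad(-a,-w,-\tilde b),\quad(-a,w,\tilde b),\quad(a,-w,-\tilde b),$$
so the initial output is zero.

Training follows [1, Algorithm 1]. Each step draws a fresh batch of size $n$ and updates both layers, with step size $\eta^{(t)}$ and weight decay $\lambda^{(t)}$. The biases stay fixed. Let
$$G(w,b)=\mathbb E\big[yx\,\mathbb I[\langle w,x\rangle>b]\big],$$
and let $\widetilde G$ be the corresponding batch average. Then
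$$w_i^{(1)}=(1-\eta^{(1)}\lambda^{(1)})\,w_i^{(0)}+\eta^{(1)}a_i^{(0)}\widetilde G(w_i^{(0)},b_i).\tag{1}$$
Scaling $(w,b)$ does not change $\widetilde G$, so we normalize $\sigma_w^2=1/(rk)$.

### 3.1 Warm Up: Where the Product Comes From

This subsection is heuristic. Put $u_j=\langle w,\mathbf 1_{A_j}\rangle\sim\mathcal N(0,1/r)$. The noise contributes roughly a standard Gaussian to $\langle w,x\rangle$. Hence the entries of $G$ on block $j$ are roughly proportional to $\bar\Phi(b-u_j)+\bar\Phi(b+u_j)$, where $\bar\Phi$ is the Gaussian tail.

One block dominates the others by a polynomial factor when $b|u_j|\gtrsim\log d$. Among $m$ neurons, the largest $|u_j|$ is about $\sqrt{(\log m)/r}$. A batch of size $n$ can use a bias up to about $\sqrt{\log n}$. This suggests the condition $\log m\cdot\log n\gtrsim r\log^2d$.

However, a neuron can be useful without a dominant block. For $w=\mathbf 1_{A_1}+4\cdot\mathbf 1_{A\setminus A_1}$, the value $\langle w,x\rangle\bmod4$ determines $\chi_1$, although $w$ is almost orthogonal to $\mathbf 1_{A_1}$. Since $n\widetilde G$ is an integer vector, a lower bound has to exclude such arithmetic coincidences too.

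### 3.2 Core Concepts

**Definition 3.2 (First-Step Networks).** Let $\mathcal P_i=\operatorname{span}\{w_i^{(0)},\widetilde G(w_i^{(0)},b_i)\}$. The class $\mathcal F_1(B)$ consists of all finite sums $\sum_sa_s\sigma(\langle w_s,x\rangle-b_s)$ with $w_s\in\bigcup_i\mathcal P_i$, arbitrary $b_s\in\mathbb R$, and path norm $\sum_s|a_s|\|w_s\|_2\le B$.

By (1), this class covers every step size and weight decay. It also lets neurons be copied, rescaled and given new biases. In particular, it covers the comparison network on which the analysis of [1] rests [1, Lemma 3.14].

**Definition 3.3 (Witness).** On the uniform component, put $\chi_A=\prod_j\chi_j$ and $\beta=\mathbb E_U[y\chi_A]$, and define
$$\psi=\frac{y-\beta\chi_A}{1+|\beta|},\qquad\widehat\psi(\theta)=\mathbb E_U\big[\psi(x)e^{i\langle\theta,x\rangle}\big].$$

We remove $\chi_A$ because a gradient with equal weight on all blocks can compute it.

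### 3.3 Provable Trade-off

Set $c_0=10^{-8}$ and $C_0=400$. No constants have been optimized.

**Theorem 3.4 (Main Result: Lower Bound).** *Let $\mu,\nu\ge1$ and $\mu\nu\le c_0r$, and suppose $m\le d^\mu$ and $n\le d^\nu$. For any $\sigma_a,\sigma_w,\tilde b$, with probability at least $1-1/d$ over the initialization and the first batch,*
$$\mathcal L(f)\ge1-2/\sqrt r\qquad\text{for every }f\in\mathcal F_1(d^{c_0r}).$$

**Theorem 3.5 (Main Result: Upper Bound).** *Let $\mu,\nu\ge C_0$ and $\mu\nu\ge C_0r$, and suppose $m\ge d^\mu$ and $n\ge d^\nu$. There are hyper-parameters and $T=\operatorname{poly}(m,n)$ for which the following hold.*

1. *With probability at least $1-1/d$, some choice of output weights on the neurons $(w_i^{(1)},b_i)$ gives a network in $\mathcal F_1(d^7)$ with loss at most $K^{-2}$.*
2. *With probability at least $1-3/K$, one of the first $T$ iterates has loss, and hence classification error, at most $1/K$.*

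**Proof Sketch.** A neuron with weight $W$ can correlate with $\psi$ only if $\widehat\psi$ is large somewhere on the line $\mathbb RW$. We show that $\widehat\psi$ is small on a very large region of every plane $\mathcal P_i$. The key estimate concerns a single point. Let $u_{\max}=\sqrt{8\mu(\log d)/r}$.

**Lemma 3.6 (No Useful Frequency).** *In the setting of Theorem 3.4, consider a neuron $(w,b)$ and put $v=n\widetilde G(w,b)\in\mathbb Z^d$. For fixed $\omega_0\in\mathbb R$ and $\omega\in[-\pi,\pi]$,*
$$\Pr\Big[\max_j|u_j|\le u_{\max}\ \text{ and }\ |\widehat\psi(\omega_0w+\omega v)|>K^{-r}\Big]\le3K^{-r}.$$

If $\omega$ is large enough to resolve the sampling error in $v$, the noise coordinates make $\widehat\psi$ small. Otherwise, a large value requires all $r$ blocks to lie near multiples of $\pi/2$, and not all near the same one. When no block can dominate, this takes $r$ independent coincidences. The probability $K^{-r}$ is small enough for a union bound over neurons and frequencies.

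For the upper bound, we use neurons that fire very rarely on all signal components, but much more often on one than on the others. Complete proofs are in Appendices B–D.

## 4 Beyond the First Step

Consider the following layer-wise procedure. Take one gradient step on the first layer. Redraw the output weights independently from $\mathcal N(0,\sigma_a^2)$, and take a second step on the first layer. Then freeze that layer and train the output weights from zero.

**Theorem 4.1 (Two Steps).** *With $m=d^{23}$, $n=d^6$ and suitable hyper-parameters, this procedure reaches loss at most $1/K$ within $\operatorname{poly}(d)$ steps, with probability at least $1-3/K$. The polynomial does not depend on $r$.*

The first step removes almost all the noise from each weight and leaves small differences between the blocks. Once the noise is gone, a threshold can detect these differences. The second gradient then isolates one block. The proof is in Appendix D.4.

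## 5 Further Implications and Conclusion

**Samples Can Replace Width.** The good neurons in [1] fire almost always on their signal component, and this requirement causes the width $d^{\Theta(r)}$. Rarely firing neurons are much more common at initialization, but their gradients need more data to estimate. For $C_0\le\nu\le r$, our theorems give the optimal width $d^{\Theta(r/\nu)}$ whenever $r/\nu$ is at least a large constant. Polynomial width suffices once $\nu$ is of order $r$.

**Conclusion.** On this family, first-step feature learning has the threshold $\log_dm\cdot\log_dn\asymp r$. Two questions remain. Can the norm restriction in Theorem 3.4 be removed? Does the same threshold hold when a constant fraction of the noise coordinates is nonzero?

## References

[1] Z. Shi, J. Wei, Y. Liang. Provable guarantees for neural networks via gradient feature learning. NeurIPS 2023. arXiv:2310.12408.

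[2] A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS 2020.

[3] B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800.

[4] I. Shoshani, O. Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817.

[5] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS 2022.

[6] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.

[7] Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR 25, 2024.

[8] B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767.

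[9] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT 2016.

[10] W. Richter. Local limit theorems for large deviations. Theory Probab. Appl. 2, 1957.

[11] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory 39, 1993.

[12] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

# Appendix

Appendix A states the limitations, and Appendix B analyzes a neuron at initialization. Appendix C proves the lower bound, and Appendix D proves the upper bounds.

## A Limitations

Like the fixed-feature lower bounds in [1, 2], Theorem 3.4 concerns hinge loss under a norm bound. It does not bound the classification error of networks with unrestricted output weights.

It also does not cover unrestricted later training of the first layer, and Theorem 4.1 shows why some such restriction is needed. Its proof does show that moving the weights by vectors $\Delta_s$ lowers the bound by at most $\sum_s|a_s|\|\Delta_s\|_2$.

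The upper bounds are proved for the family in Assumption 3.1 and for a fixed inverse-polynomial error. They do not cover every instance and accuracy allowed in [1].

## B Geometry at Initialization

The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $K\to\infty$. A quantity is *negligible*, written $\mathrm{negl}$, if its magnitude is at most $e^{-cK^2}$. Since $r\log d=O(K\log K)$, it stays negligible after multiplication by $d^{O(r)}$. The standard Gaussian density is $\varphi$.

Fix $b\in\mathbb R$ and draw $w\sim\mathcal N(0,I/(rk))$. The variables $u_1,\dots,u_r,w_\perp$ are independent. Define
$$Z=\langle w_\perp,x_\perp\rangle,\qquad Q(z)=\Pr_x[Z>z],\qquad F(u)=Q(b-u)+Q(b+u).$$
The characteristic function of the noise is
$$\Pi(\theta)=\prod_{l\in A^\perp}(1-q+q\cos\theta_l).$$
For real $\theta$, each factor lies in $[0,1]$.

**Lemma B.1 (Local Limit Estimate).** *Except with negligible probability over $w_\perp$, there is an even smooth function $\rho$ with the following properties.*

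*(a) For $-K\le z\le z'\le K$, we have $Q(z)-Q(z')=\int_z^{z'}\rho+\mathrm{negl}$.*

*(b) For all real $z$, we have $\frac12\bar\Phi(z)-\mathrm{negl}\le Q(z)\le\Pr[Z\ge z]\le2\bar\Phi(z)+\mathrm{negl}$.*

*(c) For $z,u\ge0$ with $z+u\le K$, we have $\rho(z-u)-\rho(z+u)\asymp\varphi(z-u)\min\{1,zu\}$.*

*Proof.* By Gaussian and chi-square tail bounds, we may assume $\|w_\perp\|_\infty\le K^{-49}$ and $|q\|w_\perp\|_2^2-1|\le K^{-54}$. For small complex $s$, we have $\log(1-q+q\cos s)=-qs^2/2+O(q|s|^4)$. Hence
$$\Pi(tw)=e^{-t^2/2}(1+o(1))\quad\text{uniformly for complex }|t|\le40K.\tag{2}$$
Taking $t=\pm iK$ and applying Markov's inequality shows that $\Pr[|Z|\ge K]$ is negligible.

For real $|t|\ge20K$,
$$\mathbb E_w\Pi(tw)=\big(1-q(1-e^{-t^2/(2rk)})\big)^{rk/q}\le e^{-100K^2}.$$
Put $\varepsilon=e^{-K^2}$. By Markov's inequality we may also assume $\int_{|t|>20K}\Pi(tw)e^{-\varepsilon^2t^2/2}dt\le\varepsilon$. Define the even entire function
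$$\rho(z)=\frac1{2\pi}\int_{-20K}^{20K}\Pi(tw)e^{-itz}\,dt .$$

Let $g$ be an independent standard Gaussian. By Fourier inversion, the density of $Z+\varepsilon g$ differs negligibly from $\rho$ on $\mathbb R$, and so it is at most $7K$. The events $Z>z$ and $Z+\varepsilon g>z$ can differ only if $|g|>K$ or $|Z+\varepsilon g-z|\le\varepsilon K$. Both have negligible probability, which proves (a).

Now take complex $|z|\le2K$ and substitute $s=t+iz$. By (2), the integrand becomes $e^{-z^2/2}e^{-s^2/2}(1+o(1))$. Move the contour to the polygonal path
$$-20K+iz\ \to\ -20K\ \to\ 20K\ \to\ 20K+iz,$$
on which (2) still applies. On the two end segments, $|\operatorname{Re}s|\ge18K$ and $|\operatorname{Im}s|\le2K$, so $e^{-s^2/2}$ is negligible. Therefore $\rho(z)=\varphi(z)(1+o(1))$ uniformly on this disc. Together with (a) and the tail bound on $Z$, this gives (b).

Cauchy's estimate for $\log(\rho/\varphi)$ gives $(\log\rho)''\in[-2,-\frac12]$ on $[-K,K]$. Since $\rho$ is even, $-(\log\rho)'(s)\in[s/2,2s]$ for $0\le s\le K$. Integrating from $|z-u|$ to $z+u$ gives
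$$\log\rho(z-u)-\log\rho(z+u)\in[zu,4zu],$$
which proves (c). ∎

**Lemma B.2 (Uniform Component).** *Except with negligible probability over $w$, the vector $\mathbb E_U[yx\,\mathbb I[\langle w,x\rangle>b]]$ is negligible.*

*Proof.* Condition on the support $J$ of $x_\perp$. Its mean size is $rk$, so $|J|\ge k$ except with negligible probability. Given $J$, the input is uniform on $\{\pm1\}^{A\cup J}$.

For $l\in A\cup J$, the function $yx_l$ is a combination of at most $2^r$ characters, with coefficients bounded by $1$. Each is indexed by a set $I$ such that both $I$ and its complement in $A\cup J$ have at least $k-1$ elements.

The law of the random function $\mathbb I[\langle w,x\rangle>b]$ is invariant under coordinate permutations. By Parseval's identity, its Fourier coefficient at $I$ has mean square at most $\binom{|A\cup J|}{|I|}^{-1}\le2^{-(k-1)}$. Each coordinate of the vector in the statement thus has expected magnitude at most $2^{r-(k-1)/2}+\mathrm{negl}$. Markov's inequality and a union bound finish the proof. ∎

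Call $w$ *regular* if both lemmas apply to it and $\|w\|_\infty\le K^{-49}$. This fails with negligible probability. Since $k$ is odd, the label on component $(j,\pm)$ is $\pm1$. So for regular $w$,
$$G(w,b)=p_A\sum_j\Big(F(u_j)\mathbf 1_{A_j}+\mathbb E\big[x_\perp\mathbb I[Z>b-u_j]\big]-\mathbb E\big[x_\perp\mathbb I[Z>b+u_j]\big]\Big)+\mathrm{negl}.\tag{3}$$
For any weight and a fresh batch, Hoeffding's inequality gives, except with negligible probability,
$$\|\widetilde G-G\|_\infty\le K/\sqrt n.\tag{4}$$

## C Lower Bound

The hypotheses of Theorem 3.4 hold throughout this appendix. Let $\|t\|_*$ denote the distance from $t$ to $\frac\pi2\mathbb Z$.

### C.1 Arithmetic of the Block Weights

**Lemma C.1 (Small Fourier Transform).** *For real $\theta$, we have $|\widehat\psi(\theta)|\le\Pi(\theta)$. Moreover, $\widehat\psi(\theta)$ is negligible in each of these cases:*

*(i) some block has at least $k/4$ coordinates with $\|\theta_l\|_*\ge K^{-10}/3$;*

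*(ii) all $\theta_l$ with $l\in A$ are within $1/5$ of a common number.*

*Proof.* The first claim holds because $|\psi|\le1$ and $\psi$ depends only on $x_A$. In the expansion of $\psi$ in products of the $\chi_j$, the empty product and the full product are absent. Hence
$$|\widehat\psi(\theta)|\le\sum_{\emptyset\ne\Gamma\subsetneq[r]}\ \prod_{j\in\Gamma}\prod_{l\in A_j}|\sin\theta_l|\ \prod_{j\notin\Gamma}\prod_{l\in A_j}|\cos\theta_l|.$$
In case (i), each term is at most $\exp(-ckK^{-20})$. In case (ii), either all the sines or all the cosines have magnitude at most $0.91$. Each term contains a whole block of each kind, so it is at most $0.91^k$. There are fewer than $2^r$ terms. ∎

**Lemma C.2 (Anti-concentration).** *Fix $|\omega|\le\pi$ and $w_\perp$ satisfying Lemma B.1, and put $t_j=\omega np_AF(u_j)$. Outside an event of probability at most $K^{-r}$, one of the following holds:*

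- *$\max_j|u_j|>u_{\max}$;*
- *all $t_j$ are within $1/9$ of a common number;*
- *some $t_j$ has $\|t_j\|_*\ge K^{-6}/2$.*

*Proof.* Put $b_{\max}=u_{\max}+\sqrt{8\nu\log d}$. Then $b_{\max}+u_{\max}\le K$, and
$$u_{\max}b_{\max}=8\Big(\frac\mu r+\sqrt{\frac{\mu\nu}r}\Big)\log d\le16\sqrt{c_0}\log d\le\tfrac12\log K.\tag{5}$$
This is where the product $\mu\nu$ enters.

If $b>b_{\max}$, Lemma B.1(b) gives $nF(u)\le5d^{-3}$ for $|u|\le u_{\max}$. If $b<-b_{\max}$, the symmetry of $Z$ gives $n(2-F(u))\le5d^{-3}$ on the same range. In both cases the first or second alternative holds.

So assume $|b|\le b_{\max}$. By Lemma B.1(a), on $|u|\le u_{\max}$ the function $\omega np_AF(u)$ differs negligibly from the even function
$$H(u)=\omega np_A\Big(F(0)+\int_0^u\big(\rho(b-s)-\rho(b+s)\big)\,ds\Big).$$
Let $\Delta=\max_{[0,u_{\max}]}|H'|$. If $\Delta u_{\max}\le1/10$, the first or second alternative again holds. Assume now that $\Delta u_{\max}>1/10$.

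By Lemma B.1(c), $H$ is monotone on $[0,u_{\max}]$. By (5), $\varphi(|b|-u)$ varies there by a factor at most $K$. Also, $\min\{1,|b|u\}\ge(u/u_{\max})\min\{1,|b|u_{\max}\}$. Lemma B.1(c) therefore gives
$$|H'(u)|\ge\frac{c\,\Delta\,u}{Ku_{\max}}\qquad(0\le u\le u_{\max}).$$

Consider the set $E=\{u\in[0,u_{\max}]:\|H(u)\|_*\le K^{-6}\}$. The range of $H$ comes within $K^{-6}$ of at most $C\Delta u_{\max}$ points of $\frac\pi2\mathbb Z$. For $u\ge K^{-5/2}u_{\max}$, we have $|H'|\ge c\Delta K^{-7/2}$, so each such point contributes length at most $CK^{-5/2}/\Delta$ to this part of $E$. Adding the initial interval gives $|E|\le Cu_{\max}K^{-5/2}$.

The density of $|u_j|$ is at most $\sqrt r\le\sqrt K$, and $u_{\max}^2\le\log K$ by (5). Thus $\Pr[|u_j|\in E]\le1/K$. By independence, all $r$ variables lie in $E$ with probability at most $K^{-r}$. Outside that event, the first or third alternative holds. ∎

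### C.2 Proof of Lemma 3.6

Write $\theta=\omega_0w+\omega v$. Call a sample *active* if $\langle w,x\rangle>b$, so that $v$ is the sum of $yx$ over the active samples.

**Step 1: large $\omega$.** Suppose $|\omega|>K^{-40}$, and fix one sample $(x,y)$ of the batch. When it is active, $\theta=\theta'+\omega yx$, where $\theta'$ depends only on $w$ and the other samples. The vector $yx_\perp$ has the law of $x_\perp$. Since $\Pi\ge0$, dropping the indicator of activity gives
$$\mathbb E\big[\mathbb I[\text{active}]\,\Pi(\theta)\big]\le\mathbb E\,\Pi(\theta'+\omega yx)\le\big(1-q^2(1-\cos\omega)\big)^{rk/q}\le e^{-cK^{10}}.$$
Sum over the $n$ samples and apply Markov's inequality and Lemma C.1. Except with negligible probability, either $|\widehat\psi(\theta)|\le K^{-r}$ or $v=0$. If $v=0$, then $\theta$ has the same value as for $\omega=0$.

It therefore suffices to prove the lemma for $|\omega|\le K^{-40}$, with the bound $2K^{-r}$. Assume this range from now on. Discard the negligible event that $w$ is not regular, and put $V=n\Pr_x[\langle w,x\rangle>b]$.

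**Step 2: the sampling error is visible.** Fix a regular $w$ with $\omega^2V\ge K^{-24}$. Then $V\ge K^{56}$. Choose a set $J$ of $\lfloor K^{47}\rfloor$ noise coordinates, so that $|\langle w_J,x_J\rangle|\le K^{-2}$ for every input. Call a sample *firm* if
$$\sum_{l\notin J}w_lx_l>b+K^{-2}.$$
A firm sample is active whatever its coordinates in $J$ are. Every sample with $\langle w,x\rangle>b+2K^{-2}$ is firm.

For all $z$, we have $\bar\Phi(z+2K^{-2})\ge\bar\Phi(z)/2-\mathrm{negl}$. Lemma B.1(b) then gives $Q(z+2K^{-2})\ge Q(z)/8-\mathrm{negl}$. Averaging over $x_A$ shows that the expected number of firm samples is at least $V/9$. By Chernoff's bound, there are at least $V/20$ of them except with negligible probability.

Condition on everything except the $J$-coordinates of the firm samples. These coordinates keep their original independent laws, because neither firmness nor the label depends on them. So the $\theta_l$ with $l\in J$ are independent, and
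$$\mathbb E\cos\theta_l\le(1-q+q\cos\omega)^{V/20}\le1-cK^{-34}.$$
It follows that $\mathbb E\,\Pi(\theta)\le(1-cqK^{-34})^{|J|}\le e^{-cK^3}$. Hence $|\widehat\psi(\theta)|\le K^{-r}$ except with negligible probability.

**Step 3: the sampling error is invisible.** Fix a regular $w$ with $\omega^2V<K^{-24}$. Each $v_l$ is a sum of independent terms in $[-1,1]$ with total variance at most $V$. By Bernstein's inequality, except with negligible probability, $|v_l-\mathbb Ev_l|\le K\sqrt V+K^2$ for all $l$. By (3), with $t_j$ as in Lemma C.2,
$$|\omega v_l-t_j|\le2K^{-11}\qquad\text{for all }j\text{ and }l\in A_j.\tag{6}$$
It remains to show that regularity, (6) and $\max_j|u_j|\le u_{\max}$ make $\widehat\psi(\theta)$ negligible, outside a set of $w$ of probability $K^{-r}+\mathrm{negl}$. The probabilities below refer to the unconditioned law of $w$.

*Suppose $|\omega_0|>K^{42}$.* Choose $(k-1)/2$ disjoint pairs $(l,l')$ in $A_1$. The variables $\omega_0(w_l-w_{l'})$ are independent centered Gaussians with standard deviation at least $K^{-9}$. Each is within $K^{-10}$ of $\frac\pi2\mathbb Z$ with probability $O(1/K)$. So, except with negligible probability, at least $k/4$ of them are farther away. By (6), each such pair contains a coordinate with $\|\theta_l\|_*\ge K^{-10}/3$, and Lemma C.1(i) applies.

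*Suppose $|\omega_0|\le K^{42}$.* Regularity and (6) give $|\theta_l-t_j|\le2K^{-7}$ for $l\in A_j$. Outside the exceptional event of Lemma C.2, its second or third alternative holds. These imply cases (ii) and (i) of Lemma C.1, respectively.

The total exceptional probability is at most $K^{-r}+\mathrm{negl}\le2K^{-r}$. ∎

### C.3 Proof of Theorem 3.4

Put $R=K^{r/8}$. The hypotheses give $m,n,d\le d^{c_0r}\le R^{1/100}$. We first show that, with probability at least $1-1/d$, all $4m$ neurons satisfy
$$|\widehat\psi(\omega_0w+\omega v)|\le1/R\quad\text{for all }|\omega_0|\le R,\ \omega\in\mathbb R,\tag{7}$$
$$\operatorname{dist}(w,\mathbb Rv)\ge R^{-1/2}.\tag{8}$$

The probability that some neuron has $\max_j|u_j|>u_{\max}$ or $\|w\|_\infty>1$ is at most $8mrd^{-4\mu}+\mathrm{negl}\le1/(3d)$.

Since $v$ and $x$ are integer vectors, it suffices to consider $|\omega|\le\pi$ in (7). Take a grid of mesh $R^{-2}$ in $[-R,R]\times[-\pi,\pi]$, with at most $20R^5$ points. By Lemma 3.6, outside a further event of probability $240mR^{-3}\le1/(3d)$, we have $|\widehat\psi|\le R^{-8}$ at all grid points for all neurons. Because $\mathbb E_U[xx^\top]\preceq I$, the function $\widehat\psi$ is $1$-Lipschitz. Also $\|w\|_2+\|v\|_2\le2nd$. This proves (7).

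For (8), look at the first two coordinates. Those of $v$ lie on one of at most $9n^2$ fixed lines through the origin. Those of $w$ are within $R^{-1/2}$ of a given line with probability at most $\sqrt d\,R^{-1/2}$. The total failure probability is at most $36mn^2\sqrt d\,R^{-1/2}\le1/(3d)$.

Now let $W=\alpha w+\alpha'v$ be a unit vector in some $\mathcal P_i$. By (8), $|\alpha|\le R^{1/2}$. So (7) gives $|\widehat\psi(tW)|\le1/R$ for $|t|\le R^{1/2}$. Since $\psi$ is orthogonal to affine functions, we also have $|\widehat\psi(tW)|\le\min\{1,t^2/2\}$ for all $t$. Use the identity
$$\sigma(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos tz}{t^2}\,dt$$
and split the integral at $R^{-1/2}$ and $R^{1/2}$. For every bias $b'$, this gives
$$\big|\mathbb E_U[\psi\,\sigma(\langle W,x\rangle-b')]\big|\le\frac1\pi\int_0^\infty\frac{|\widehat\psi(tW)|}{t^2}\,dt\le\frac{5}{2\pi}R^{-1/2}.$$
By homogeneity, $|\mathbb E_U[\psi f]|\le BR^{-1/2}$ for every $f\in\mathcal F_1(B)$.

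Finally, $y\psi\in[0,1]$ and $\mathbb E_U[y\psi]=1-|\beta|$. Pairing sign patterns that differ only in $\chi_1$ shows that $|\beta|$ is at most the probability that $\chi_1$ decides the majority. Hence $|\beta|\le2^{1-r}\binom{r-1}{(r-1)/2}\le r^{-1/2}$. The uniform component has mass $1-2/r$, so
$$\mathcal L(f)\ge\Big(1-\frac2r\Big)\mathbb E_U[y\psi(1-yf)]\ge\Big(1-\frac2r\Big)\Big(1-\frac1{\sqrt r}-\frac B{\sqrt R}\Big).$$
For $B=d^{c_0r}\le R^{1/100}$, this is at least $1-2/\sqrt r$. ∎

## D Upper Bounds

### D.1 Existence of Good Networks

Put $S_j=\langle\mathbf 1_{A_j},x\rangle$. Call $\bar w$ a *$j$-feature* if $\|\bar w\|_2\le\sqrt d$ and $\mathbb E|\langle\bar w,x\rangle-S_j|\le2K^{-4}$.

**Lemma D.1.** *Let $I_1,\dots,I_r$ be disjoint sets of $M=d^{21}$ neurons each, with common bias $b\ge1$. Suppose neuron $i\in I_j$ has weight $b\zeta_i\bar w_i$. Here $\bar w_i$ is a fixed $j$-feature, and the $\zeta_i\sim\mathcal N(0,s_i^2)$ are independent with $1\le s_i\le d^2$. With probability at least $1-d^{-2}$, there are output weights $\tilde a$ with $\|\tilde a\|_2\le1$ that give path norm at most $d^7$ and loss at most $K^{-2}$.*

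*Proof.* Let $h$ be a sum of smooth bumps of radius $1/2$, with $h(s)=(-1)^{(k-s)/2}$ at the odd integers $|s|\le k$, and with $|h'|,|h''|\le C$. Then $h(S_j)=\chi_j$ on the support of the distribution, including when block $j$ is zero.

Taylor's formula gives $h(z)=\int h''(t)|t|\,\sigma(z/t-1)\,dt$. Substituting $t=1/\zeta$,
$$h(z)=\int\vartheta(\zeta)\,\sigma(\zeta z-1)\,d\zeta,\qquad\vartheta(\zeta)=h''(1/\zeta)|\zeta|^{-3}.$$
The function $\vartheta$ is supported in $[-2,2]$ and bounded by $Ck^3\le d^3$. The density $p_i$ of $\zeta_i$ is at least $d^{-3}$ on this interval.

Set $\tilde a_i=\vartheta(\zeta_i)/(bMp_i(\zeta_i))$ on the chosen neurons, and $\tilde a_i=0$ elsewhere. Then $b|\tilde a_i|\le d^6/M$, which gives both norm bounds.

For each $x$, the resulting network $f$ has mean $\bar f(x)=\sum_j\frac1M\sum_{i\in I_j}h(\langle\bar w_i,x\rangle)$. It is a sum of $rM$ independent terms bounded by $2d^7/M$, so its variance is at most $d^{-6}$. By Markov's inequality, $\mathbb E_x|f-\bar f|^2\le d^{-4}$ with probability at least $1-d^{-2}$. Since $y\sum_j\chi_j\ge1$ always,
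$$\mathcal L(f)\le\mathbb E\Big|f-\sum_j\chi_j\Big|\le d^{-2}+CrK^{-4}\le K^{-2}.\qquad∎$$

### D.2 Feature Emergence: Proof of Theorem 3.5(1)

Put
$$\kappa=\min\{\nu/14,r\},\quad z_0=\sqrt{\kappa\log d},\quad u_*=\sqrt{(\log d)/\kappa},\quad\tilde b=b=z_0+5u_*.$$
Thus $z_0u_*=\log d$ and $u_*\le z_0$. Take $\lambda^{(1)}=1/\eta^{(1)}$. We use only $\lceil d^{22+13r/\kappa}\rceil$ of the independently drawn neurons with bias $b$. The hypotheses ensure that there are this many. Their number is $d^{O(r)}$, so except with negligible probability all are regular and satisfy (4).

Assign a neuron to block $j$ if $u_j\in[4u_*,5u_*]$ and $|u_{j'}|\le u_*$ for all $j'\ne j$. Since $ru_*^2\ge\log d$, this has probability at least
$$\sqrt r\,u_*\,\varphi(5\sqrt r\,u_*)\,(1-2rd^{-1/2})\ge d^{-13r/\kappa}.$$
By Chernoff's bound, every block receives at least $d^{21}$ neurons except with negligible probability.

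Consider a neuron assigned to $j$. It fires on component $(j,+)$ with probability $Q_*=Q(b-u_j)$. Put $Q_{\min}=\bar\Phi(z_0+u_*)/3$. Lemma B.1(b) and the estimate $\bar\Phi(z)\asymp\varphi(z)/z$ for $z\ge1$ give
$$d^{-3\kappa}\le Q_{\min}\le Q_*\le3\bar\Phi(z_0)\le d^2Q_{\min}.$$
On every other signal component, firing requires $Z>z_0+4u_*$. Since $\bar\Phi(z+s)\le e^{-zs}\bar\Phi(z)$ for $z,s\ge0$, this has probability at most $7d^{-3}Q_*$. Now (3), (4) and $n\ge d^{14\kappa}$ yield
$$\bar w:=\frac{\widetilde G(w,b)}{p_AQ_*}=\mathbf 1_{A_j}+\xi+\xi',\qquad\xi=\mathbb E[x_\perp\mid Z>b-u_j],\qquad\|\xi'\|_\infty\le d^{-2}.$$
By Jensen's inequality and Hoeffding's lemma,
$$e^{\|\xi\|_2^2}\le\mathbb E\big[e^{\langle\xi,x_\perp\rangle}\mid Z>b-u_j\big]\le e^{\|\xi\|_2^2/2}/Q_*.$$
So $\|\xi\|_2^2\le6r\log d\le K^2$, and $\mathbb E|\langle\xi,x\rangle|\le\sqrt q\,K\le K^{-4}$. Hence $\bar w$ is a $j$-feature.

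Choose $\eta^{(1)}\sigma_a=b/(p_AQ_{\min})$, which is at most $n$. By (1), the new weight is $b\zeta\bar w$ with $\zeta=(Q_*/Q_{\min})\,a^{(0)}/\sigma_a$. The initial output weights are independent of the initial first layer and the batch. After conditioning on the latter two, Lemma D.1 applies. ∎

### D.3 Final Guarantee: Proof of Theorem 3.5(2)

We use the online convex argument of [2, 1].

The substitution $(a,W,b)\mapsto(a/s,sW,sb)$ preserves the network and its path norm. A common step size in the new variables acts in the old variables as two step sizes, with ratio $s^{-4}$. So, by scaling $\sigma_w$ and $\tilde b$, we may give the output layer step size $\eta^{(t)}$ and the first layer step size $\gamma\eta^{(t)}$, for any fixed $\gamma>0$. Keeping $\gamma\eta^{(1)}\sigma_a=b/(p_AQ_{\min})$ leaves Appendix D.2 unchanged.

Except with negligible probability, every initial Gaussian is within $m$ standard deviations of zero. Then, after the first step, the vector of hidden activations has norm at most $\Lambda-1$ on all inputs, for a deterministic $\Lambda=\operatorname{poly}(m,n)$. Weight decay erases $a^{(0)}$. Taking $\eta^{(1)}$ small and $\sigma_a$ correspondingly large therefore ensures $\|a^{(1)}\|_2\le1$.

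For the later steps, use no weight decay and set
$$T=\lceil\Lambda d\rceil^2,\qquad\eta=\frac1{\Lambda\sqrt T},\qquad\gamma=\frac1{2Td^3}.$$
By induction on $t\le T$, the activations have norm at most $\Lambda$, $\|a^{(t)}\|_2\le1+\sqrt T$, and
$$\|W^{(t)}-W^{(1)}\|_F\le\gamma\eta T(1+\sqrt T)\sqrt d\le d^{-2}.$$
In particular, the output weights $\tilde a$ have loss at most $K^{-2}+1/d$ on every $W^{(t)}$.

Let $g_t$ be the batch gradient with respect to $a$ at iterate $t$, so that $\|g_t\|_2\le\Lambda$. Expanding $\|a^{(t+1)}-\tilde a\|_2^2$ and summing gives
$$\sum_{t\le T}\langle g_t,a^{(t)}-\tilde a\rangle\le\frac{\|a^{(1)}-\tilde a\|_2^2}{2\eta}+\frac{\eta T\Lambda^2}2\le3\Lambda\sqrt T.$$
The loss is convex in $a$ and the batches are fresh, so
$$\mathbb E\,\frac1T\sum_{t\le T}\mathcal L(f^{(t)})\le K^{-2}+\frac4d\le2K^{-2}.$$
By Markov's inequality, some iterate has loss at most $1/K$ with conditional probability at least $1-2/K$. The earlier failure probabilities total less than $1/K$. ∎

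### D.4 Two Steps: Proof of Theorem 4.1

Take $\tilde b=1$ and $\sigma_a=1/(md^2)$. Set $\eta^{(1)}\sigma_a=1/(p_Ak)$ and $\eta^{(2)}\sigma_a=1/p_A$, with $\lambda^{(t)}=1/\eta^{(t)}$ in both steps. Discard the negligible events that an initial weight is irregular, that (4) fails, or that an initial or redrawn output weight exceeds $K\sigma_a$ in magnitude.

**First step.** Each noise expectation in (3) has norm at most $1$, by Cauchy–Schwarz. So a neuron with bias $1$ satisfies
$$w^{(1)}=\frac1{k\tau}\Big(\sum_jF(u_j)\mathbf 1_{A_j}+\xi\Big),\qquad\tau=\frac{\sigma_a}{a^{(0)}},\qquad\|\xi\|_2\le3r.$$

Put $u_*=2\sqrt{(\log r)/r}$. With probability at least $r^{-18}/2$, we have $u_j\in[2u_*,3u_*]$ and $|u_{j'}|\le u_*$ for all $j'\ne j$. On this event, Lemma B.1 gives $F(u_j)\in[1/20,2]$ and
$$F(u_j)-F(u_{j'})\ge c\int_{u_*}^{2u_*}s\,ds-\mathrm{negl}\ge4/r.$$
Assign the neuron to $j$ if, in addition, $\tau\in[F(u_j)-2/r,\,F(u_j)-1/r]$. This interval lies in $[1/25,2]$, where the density of $\tau$ is bounded below. Assignment thus has probability at least $cr^{-19}\ge1/d$. Except with negligible probability, every block receives at least $d^{21}$ of the $m$ independent neurons.

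**Activation pattern.** An assigned neuron now fires exactly when
$$\sum_{j'}F(u_{j'})S_{j'}+\langle\xi,x\rangle>k\tau.$$
We have $|\langle\xi,x\rangle|\le3r\sqrt d<k/r$. So the neuron always fires on component $(j,+)$, and never on another signal component. On the uniform component, Hoeffding's inequality bounds its firing probability by $e^{-ck/r}$.

The noise has mean zero, so $G(w^{(1)},1)=p_A\mathbf 1_{A_j}+\mathrm{negl}$. By (4), the vector $\bar w=\widetilde G(w^{(1)},1)/p_A$ is within $d^{-2}$ of $\mathbf 1_{A_j}$ in every coordinate. It is therefore a $j$-feature.

**Second step.** With the redrawn output weights $a'$, the network satisfies $|f|\le4mK\sigma_a(Kd+1)<1$. The hinge loss thus has derivative $-1$ on every sample, and $w^{(2)}=(a'/\sigma_a)\bar w$. The variables $a'$ are independent of the vectors $\bar w$ and of the assignment. So Lemma D.1 applies to the weights $(a'/\sigma_a)\bar w$, with $s_i=1$.

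Finally, apply the argument of Appendix D.3 with the first layer frozen, the output weights starting at zero, and $\Lambda=\operatorname{poly}(d)$. This gives the stated loss and probability. ∎
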